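# A Short Proof that Equal Basins Delay the First Repetition of a Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that independent restarts of a local search find $\nu$ local optima with fixed probabilities. Eremeev and Reeves showed that a repetition within $t$ restarts is least likely when these probabilities are equal, and for $2\le t\le\nu$ only then. We give a short proof in which each restart is a uniform choice from a random range, and the restarts are sorted by range. The only estimate needed is that a range contains at most $\nu$ optima. The same construction also proves the corresponding known result for the Schnabel census.

## 1 Introduction

The number $\nu$ of local optima of a combinatorial optimization problem is usually too large to be found by enumeration. It can be estimated by restarting a local search many times and watching for optima that occur more than once. The obstacle is that the basins of attraction have unknown and unequal sizes. Eremeev and Reeves [1] showed that a lower confidence bound computed for equal basins remains valid for arbitrary ones, and their main theorem [1, Prop. 2] is the inequality behind this fact.

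Formally, the outcomes of the restarts are independent, and each equals optimum $i$ with probability $p_i\ge 0$, $i=1,\dots,\nu$. Put $p=(p_1,\dots,p_\nu)$, and call $\overline p=(1/\nu,\dots,1/\nu)$ the *isotropic* distribution. The *first repetition time* $T$ is the index of the first restart that returns an optimum already seen, and $F_p(t)=P\{T\le t\}$. The theorem says that $\overline p$ is the unique minimizer of $F_p(t)$ for $2\le t\le\nu$. It is stated in [1] for all $t\ge2$, but uniqueness requires $t\le\nu$, since otherwise $F_p(t)=1$ for every $p$.

This inequality has a long history in connection with the birthday problem [2, 3]. We have $1-F_p(t)=t!\,e_t(p)$, where $e_t$ is the elementary symmetric polynomial, so it is also Maclaurin's inequality between the first and the $t$-th symmetric means. Several proofs are available.

- One may replace two unequal probabilities by their average, as in [1] (see also [4]). This needs the existence of an extremal vector or a termination argument, an expansion of $e_t$ in the two chosen variables, and a check that the improvement is strict.
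- One may use Schur concavity and the theory of majorization [5].
- One may use Newton's inequalities, which are usually derived from Rolle's theorem [4].
- One may use induction on $\nu$, with a recurrence for $e_t$ and an inequality of Bernoulli type [6].

Here we compute the probability of no repetition as an average of products, each of which is bounded factor by factor by the usual birthday product. No optimization over $p$, induction on $\nu$ or auxiliary inequality is involved, and the equality case is read off from the same formula.

The two ingredients are classical. Writing a decreasing distribution as a mixture of uniform ones is the discrete form of Khinchine's representation [7, Sect. V.9], also known as the layer-cake decomposition. Counting distinct choices from nested sets, smallest set first, is the standard way of counting rook placements on a Ferrers board (see e.g. [8]). We do not know of an earlier proof of the inequality that combines them.

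Sect. 2 recalls how such an inequality yields a confidence bound and then treats the three statistics considered in [1]. The new proof is in Sect. 2.1 and can be read on its own. Sect. 3 contains concluding remarks.

## 2 Lower Confidence Bounds for the Number of Optima

Let $Z$ be an integer-valued statistic of the restarts. We write $P_p$ for probabilities under $p$, and $\overline P_\mu$ for probabilities when there are $\mu$ equally likely optima. For $0<\alpha<1$ the lower bound of [1] is

$$L(z)=\min\{\mu:\overline P_\mu\{Z\ge z\}\ge\alpha\},$$

with $\min\emptyset=\infty$. The following standard observation, used in [1], shows what has to be proved about $Z$.

**Proposition 1.** *If $P_p\{Z\ge z\}\le\overline P_\nu\{Z\ge z\}$ for all $z$, then $P_p\{L(Z)>\nu\}\le\alpha$.*

*Proof.* Let $z_0$ be the least integer with $\overline P_\nu\{Z\ge z_0\}<\alpha$. Then $L(z)\le\nu$ for every $z<z_0$, so

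$$P_p\{L(Z)>\nu\}\le P_p\{Z\ge z_0\}\le\overline P_\nu\{Z\ge z_0\}<\alpha. \qquad\square$$

### 2.1 The First Repetition Time

We now prove the main theorem. Below, $x_+$ denotes $\max(x,0)$.

**Proposition 2.** *For every probability vector $p$ on $\nu$ optima and every integer $t\ge2$ we have $F_p(t)\ge F_{\overline p}(t)$. If $t\le\nu$, equality holds only for $p=\overline p$. If $t>\nu$, both sides equal 1.*

*Proof.* For $t>\nu$ a repetition is certain, so let $t\le\nu$. Number the optima so that $p_1\ge\dots\ge p_\nu$, and put $p_{\nu+1}=0$. A restart can be simulated in two stages: choose a *range* $M$ with

$$P\{M=m\}=m(p_m-p_{m+1}),\qquad m=1,\dots,\nu, \tag{1}$$

and then pick an optimum uniformly from $\{1,\dots,M\}$. Indeed, optimum $i$ receives probability $\sum_{m\ge i}(p_m-p_{m+1})=p_i$, and summing this over $i$ shows that the weights (1) total 1.

Choose the $t$ ranges first, and make the picks in increasing order of range, $m_1\le\dots\le m_t$. The order does not affect whether the picks are all distinct. Now the first $j-1$ picks all lie in $\{1,\dots,m_j\}$, so if they are distinct, the $j$-th avoids them with probability $1-(j-1)/m_j$. Since $m_j\le\nu$,

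$$P\{T>t\mid\text{ranges}\}=\prod_{j=2}^{t}\Bigl(1-\frac{j-1}{m_j}\Bigr)_+\le\ \prod_{j=2}^{t}\Bigl(1-\frac{j-1}{\nu}\Bigr)=1-F_{\overline p}(t). \tag{2}$$

Averaging over the ranges gives $F_p(t)\ge F_{\overline p}(t)$.

If $p\ne\overline p$, then $P\{M=\nu\}=\nu p_\nu<1$, so with positive probability all $t$ ranges are less than $\nu$. In that event each factor on the left of (2) is strictly smaller than the corresponding positive factor on the right. Hence $F_p(t)>F_{\overline p}(t)$. $\square$

The proof has a simple picture. Throw $t$ points uniformly at the bar chart of $p$, and inspect them from the highest to the lowest. The range of a point is the number of bars that reach its height. Every bar already hit is tall enough to receive the next point, while some of the empty bars may be too short. Unequal heights can therefore only make a repetition more likely.

By Props. 1 and 2, $L(T)$ is a lower bound for $\nu$ with confidence at least $1-\alpha$, whatever the sizes of the basins. The monotonicity that allows it to be computed by bisection is visible in the right-hand side of (2).

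**Corollary 1.** *For fixed $t\ge2$, the value $F_{\overline p}(t)$ equals 1 for $\nu\le t-1$ and is strictly decreasing in $\nu$ for $\nu\ge t-1$.*

*Proof.* For $\nu\ge t$, every factor on the right of (2) is positive and strictly increasing in $\nu$. For $\nu<t$ a repetition is certain. $\square$

### 2.2 The Maximal First Repetition Time

Fix $s\ge1$ in advance, and let $T^{(s)}$ be the largest of $s$ independent first repetition times. Its distribution function is $F_p(t)^s$. By Prop. 2 this is minimal at $\overline p$ for every $t\ge2$, and only there if $t\le\nu$. For $t<2$ it is zero for all $p$. Thus Prop. 1 applies to $Z=T^{(s)}$ as well.

### 2.3 Schnabel Census Procedure

Let $K$ be the number of distinct optima found in a fixed number $r$ of restarts. Eremeev and Reeves conjectured that an analogue of their theorem holds for $K$. The inequality follows from an earlier majorization theorem of Wong and Yue [9]; see also Nayak and Christman [10] and the account by Malinovsky [11]. Sorting the ranges proves it directly, together with its equality case.

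**Proposition 3.** *For every probability vector $p$ on $\nu$ optima and all integers $r\ge1$ and $k$,*

$$P_p\{K\le k\}\ge\overline P_\nu\{K\le k\}.$$

*If $1\le k<\min(r,\nu)$, equality holds only for $p=\overline p$. For all other $k$ the left-hand side does not depend on $p$.*

*Proof.* The last assertion holds because $1\le K\le\min(r,\nu)$, so let $1\le k<\min(r,\nu)$. Draw $r$ ranges from (1) and sort them, $m_1\le\dots\le m_r$. Making the picks in this order does not change $K$. If the first $j-1$ picks contain $a$ distinct optima, these all lie in $\{1,\dots,m_j\}$, so the $j$-th pick is new with probability $1-a/m_j$.

Take $U_1,\dots,U_r$ uniform on $(0,1)$, independent of each other and of the ranges. Put $K_0=\overline K_0=0$ and

$$K_j=K_{j-1}+\mathbf 1\{m_jU_j>K_{j-1}\},\qquad \overline K_j=\overline K_{j-1}+\mathbf 1\{\nu U_j>\overline K_{j-1}\}.$$

Then $K_r$ and $\overline K_r$ are distributed as $K$ under $p$ and $\overline p$ respectively. Both counts move in steps of 0 or 1. Whenever they are equal, an increase of the first forces an increase of the second, because $m_j\le\nu$. Hence $K_r\le\overline K_r$, and

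$$P_p\{K\le k\}-\overline P_\nu\{K\le k\}=P\{K_r\le k<\overline K_r\}\ge0.$$

If $p\ne\overline p$, then with positive probability $m_j\le\nu-1$ and $k/\nu<U_j<k/(\nu-1)$ for all $j$. In that event $m_jU_j<k<\nu U_j$ for all $j$. So the first count never passes $k$, while the second reaches $k+1$ at step $k+1\le r$. The difference above is therefore positive. $\square$

Consequently Prop. 1 applies to $Z=K$. We also recover the monotonicity statement of [1, Prop. 3].

**Corollary 2.** *For fixed $r$ and $k$, the probability $\overline P_\nu\{K\le k\}$ is non-increasing in $\nu$.*

*Proof.* Apply Prop. 3 with $\nu+1$ optima and $p=(1/\nu,\dots,1/\nu,0)$. $\square$

## 3 Conclusions and Further Work

We have proved the extremal property of the isotropic distribution, with uniqueness for $2\le t\le\nu$, from the decomposition (1) and the product formula (2). Once the restarts are sorted by range, the non-uniform problem is solved by the same multiplication as the ordinary birthday problem. The same sorting covers the Schnabel census, so all three statistics give lower confidence bounds for arbitrary basin sizes, provided that $s$ and $r$ are fixed in advance.

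Our argument compares $p$ only with $\overline p$. It does not give the comparison of two general vectors ordered by majorization that is found in [5, 9]. On the other hand, the first equality in (2) is exact. It might be used to sharpen the confidence bounds when something is known about the sizes of the basins.
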